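# Fluctuations of the inverse participation ratio in the ensemble of power-law random banded matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric Gaussian $N\times N$ matrices on a ring, with entries decaying like $|x-y|^{-\alpha}$ beyond a bandwidth $b$. We assume $1/2<\alpha\le1$ and $(\log N)^A\le b\le N^{1/2}$, with $A$ a large constant. The inverse participation ratio of an eigenvector at a given bulk energy is governed by the conductance $g\asymp b^{2\alpha-1}N^{2-2\alpha}$. If $g^2\ge N(\log N)^A$, we prove that it is asymptotically Gaussian, with the variance of the Gaussian orthogonal ensemble. If $g^2\le N(\log N)^{-A}$, its relative fluctuations are of order $1/g$ and converge to an explicit non-Gaussian law. For polylogarithmic bandwidth this establishes the change of behavior at $\alpha=3/4$ predicted by Mirlin, Fyodorov, Dittes, Quezada and Seligman.

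## I. Introduction.

A power-law random banded matrix has independent Gaussian entries that decay like $|x-y|^{-\alpha}$ outside a band of width $b$. Mirlin, Fyodorov, Dittes, Quezada and Seligman [1] studied this ensemble for $b\gg1$ through a nonlinear $\sigma$-model. They predicted extended states for $\alpha<1$ and a critical point at $\alpha=1$.

They also predicted that the extended states differ from those of the Gaussian orthogonal ensemble (GOE), and resemble the states of a metal in dimension $(\alpha-1/2)^{-1}$. Their quantitative test was the inverse participation ratio (IPR). Its relative variance should be of order $1/N$ for $\alpha<3/4$ and of order $N^{-4(1-\alpha)}$ for $3/4<\alpha<1$; see Sec. V B and Fig. 4 of [1]. The formula behind this prediction is due to Fyodorov and Mirlin [2]. The corresponding distribution was derived, again heuristically, by Prigodin and Altshuler [3] for diffusive metals and by Mirlin and Evers [4] for $\alpha=1$.

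The closest rigorous work is that of Fan, Yang and Yin [5], which follows results on ordinary band matrices [6,7]. For complex entries and $b\ge N^c$ they prove local laws and lower bounds on the localization length. In the delocalized regime they also prove quantum unique ergodicity and bulk universality. These are properties shared with the invariant ensembles. Departures from the invariant ensembles have been proved for mesoscopic eigenvalue statistics [8]. Gaussian fluctuations of eigenvectors are known for Wigner matrices [9] and their deformations [10]. We know of no rigorous determination of the IPR fluctuations for band matrices.

Here we find these fluctuations, with constants and limit laws, on both sides of $\alpha=3/4$ and at $\alpha=1$. We work on a ring, and $b$ must lie between a large power of $\log N$ and $N^{1/2}$. The case of fixed $b$ is not covered.

Several ideas are borrowed. The flow along characteristics and the addition of one scale at a time come from von Soosten and Warzel [11]. The flow of $|G_{xy}|^2$ and the removal of its constant mode come from [12,6]. Matrix concentration is used for random Schrödinger operators in [13]. Spherical integral formulas like that of Sec. V appear for non-Hermitian matrices in [14].

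## II. The power-law random banded matrix ensemble and the main result.

Let $|x|$ be the distance to $0$ in $\mathbb Z_N$. Put $a(r)=\min(1,(b/r)^\alpha)$ and $A_0=\sum_xa(|x|)^2$. The matrix $H$ is real symmetric, with independent centered Gaussian entries of variance
$$\mathbb EH_{xy}^2=(1+\delta_{xy})S_{xy},\qquad S_{xy}=a(|x-y|)^2/A_0 .$$
This is the ensemble of [1], normalized and made periodic. With eigenvalues $E_i$ and unit eigenvectors $\psi_i$, the law of the eigenvector $\psi$ at energy $E$ is defined by
$$\langle F\rangle=\frac{\mathbb E\sum_i\delta(E-E_i)F(\psi_i)}{\mathbb E\sum_i\delta(E-E_i)} .$$
We study
$$I=\sum_x\psi_x^4,\qquad \delta(I)=\frac{\langle I^2\rangle-\langle I\rangle^2}{\langle I\rangle^2},\qquad u_j=\sum_xe^{2\pi ijx/N}\psi_x^2 .$$
Set
$$g=\Big(1-\frac{E^2}4\Big)\frac{b^{2\alpha}N^{2-2\alpha}}{A_0},\qquad \omega_j=\int_{-1/2}^{1/2}\frac{1-\cos2\pi jy}{|y|^{2\alpha}}\,dy .$$

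**Theorem.** *Fix $1/2<\alpha\le1$ and $|E|<2$. There are constants $A,C$ such that the following holds as $N\to\infty$ with $(\log N)^A\le b\le N^{1/2}$.*

*(a) $\langle I\rangle=(3+o(1))/N$ and $\delta(I)\le(\log N)^C(N^{-1}+g^{-2})$. The variables $\sqrt{g\omega_j}\,u_j$, $j\ge1$, converge in finite-dimensional distributions to independent standard complex Gaussians.*

*(b) Suppose $g^2\le N(\log N)^{-A}$, which forces $\alpha>3/4$. Then, with independent exponential variables $\mathcal X_j$ of mean one,*
$$g\Big(\frac I{\langle I\rangle}-1\Big)\Rightarrow2\sum_{j\ge1}\frac{\mathcal X_j-1}{\omega_j},\qquad g^2\delta(I)\to4\sum_{j\ge1}\omega_j^{-2}.$$

*(c) Suppose $g^2\ge N(\log N)^A$. Then $\sqrt N(I/\langle I\rangle-1)\Rightarrow\mathcal N(0,8/3)$ and $N\delta(I)\to8/3$.*

For $b=(\log N)^A$, part (b) applies to all $3/4<\alpha\le1$ and part (c) to all $1/2<\alpha<3/4$. The variance in (b) is the sum over diffusion modes predicted in [1], evaluated for the ring.

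**Notation.** Put $\sigma=2\alpha-1$, $L=\log N$, $\lambda=L^{A/2}$ and $\varepsilon=\lambda^{-1/2}$. Constants, including the exponent in $L^C$, depend only on $\alpha$ and $E$. We choose $A$ last, so that each fixed negative power of $\lambda$ below beats the accompanying $L^C$.

We write $X\prec Y$, or $X=O_\prec(Y)$, if $(\mathbb E|X|^p)^{1/p}\le L^CY$ for $p=L^2$. This relation survives maxima over $N^C$ variables. It implies $|X|\le eL^CY$ outside probability $e^{-L^2}$.

Vectors are identified with diagonal matrices, $\circ$ is the entrywise product, and $J$ denotes an interval of $\mathbb Z_N$. For a convolution operator, $\|\cdot\|_1$ is the $\ell^1$ norm of its kernel.

## III. Scale-by-scale treatment of the resolvent: General formulas.

### A. The flow.

For $0\le s\le S_{00}$ let $S_s=(S-S_{00}+s)_+$, entrywise. Its derivative $k=\partial_sS_s$ is a $0$–$1$ band matrix with $n=n_s$ ones in each row. The row sum of $S_s$ is $\tau_s=\int_0^sn$.

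Put $u=\frac12\min S_{xy}$ and $s_*=S_{00}-u$. The width $n$ grows from order $b$ to $N$, which it reaches at $s_N=S_{00}-2u$. For $s\le s_*$ we have $1-\tau_s\asymp(b/n)^\sigma$.

Let $H_0=0$ and $dH_s=\sum_ee\,dB_e$, with independent Brownian motions $B_e$. Here $e$ runs over the matrices $e_xe_y^T+e_ye_x^T$ with $x<y$, $k_{xy}=1$, and the matrices $\sqrt2e_xe_x^T$. The final value is $H$, and
$$H=H_{s_*}+\sqrt u\,W$$
with an independent GOE matrix $W$ of unit off-diagonal variance. For every matrix $M$,
$$\mathcal S[M]:=\sum_eeMe=k(\operatorname{diag}M)+k\circ M^T,\qquad \sum_e|\operatorname{Tr}eM|^2\le2\|M\|_{HS}^2 .\tag1$$
The Fourier coefficients of $k$ have total mass $O(L)$. Hence $M\mapsto k\circ M$ has norm $O(L)$ for both the operator norm and the trace norm.

Let $z_s$ be a deterministic path with $\eta=\operatorname{Im}z_s>0$. Write $G=(H_s-z_s)^{-1}$, $\rho=\operatorname{Im}G$, $G^+=\bar G$ and $G^-=G$. For a fixed diagonal $\chi$ put $Y=G\chi G^\pm$. Itô's formula gives
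$$dG=-\sum_eGeG\,dB_e+G\Delta G\,ds,\qquad\Delta=\mathcal S[G]+\dot z,\tag2$$
$$dY=-\sum_e(GeY+YeG^\pm)dB_e+\big(G\mathcal S[Y]G^\pm+G\Delta Y+Y\Delta^\pm G^\pm\big)ds ,\tag3$$
where $\Delta^+=\bar\Delta$ and $\Delta^-=\Delta$. The diagonal of $Y$ is $T^\pm\chi$, where $T^\pm_{xy}=G_{xy}G^\pm_{xy}$. We shall often use
$$\|Ge_x\|^2=\rho_{xx}/\eta,\qquad \rho_{xy}^2=\tfrac12\operatorname{Re}(T^+_{xy}-T^-_{xy}).\tag4$$

Let $m_0=(-E+i\sqrt{4-E^2})/2$ and $z^0_s=E+(1-\tau_s)m_0$. For $|z-z_s^0|\le c_0$, with $c_0$ small, the equation $z=-1/m-\tau_sm$ has a unique root $m$ near $m_0$, and this root is Lipschitz in $z$. Call such a pair $(s,z)$ *admissible* if either

- $s\le s_*$ and $\operatorname{Im}z\ge\frac12\operatorname{Im}z^0_s$, or
- $s\ge s_*$ and $\operatorname{Im}z\ge\lambda/N$.

Its characteristic is $z_{s'}=-1/m-\tau_{s'}m$ for $s'\le s$. Along it, $\eta\gtrsim1-\tau$ up to time $s_N$, and $g_s:=n\eta\gtrsim\lambda$ throughout. We use the logarithmic time
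$$d\ell=n\,ds/\eta=g_s\,ds/\eta^2,\qquad \int d\ell\lesssim L.$$
A prime marks quantities at an earlier time $s'$.

### B. The diffusion propagator.

Put $\mu^+=|m|^2$, $\mu^-=m^2$ and $\Theta^\pm=\mu^\pm(1-\mu^\pm S_s)^{-1}$. Then $\dot\Theta=\Theta k\Theta$. The solution operator of $\dot v=\Theta kv$ from time $s'$ to time $s$ is
$$U=\Theta_s\Theta_{s'}^{-1}=1+\Theta_s(S_s-S_{s'}).$$
The kernels $\Theta^+$ and $U^+$ are nonnegative, and
$$\|\Theta^+\|_1=\operatorname{Im}m/\eta,\qquad\|U^+\|_1=\eta'/\eta,\qquad\|\Theta^-\|_1+\|U^-\|_1\lesssim L.\tag5$$
For the last bound, expand in powers of $(1+m^2S_s)/2$. This operator has $\ell^1$ norm at most $1$. Its $\ell^2$ norm is at most $1-c$, because $-\tau_s/3\le\hat S_s\le\tau_s$ and $\operatorname{Im}m\ge c$. So only $O(L)$ powers matter.

Both kernels $\Theta^\pm$ decay exponentially on the scale $n$. Indeed, for $s\le s_N$ the kernel $S_s$ has range $n$ and second moment $O(n^2\eta)$.

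We have $1/\hat\Theta^+(q)=\eta/\operatorname{Im}m+\sum_y(S_s)_{0y}(1-\cos qy)$. For $s\le s_*$ and $0<|q|\le\pi$ this gives
$$\min(|bq|^\sigma,1)\lesssim1/\hat\Theta^+(q)\lesssim\eta+|bq|^\sigma .\tag6$$
For the lower bound, use $\eta\gtrsim1-\tau$ if $s\le s_N$. Otherwise use $(S_s)_{0y}\gtrsim S_{0y}$ for $|y|\le N/4$.

Finally, let $\kappa=1+(1-\tau_s)/\eta$. For $s\le s_*$,
$$\sum_{y\in J}U^+_{0y}\lesssim L\kappa\qquad\text{if }|J|\le n'.\tag7$$
If $\eta\ge\eta'/2$, this follows from (5). Otherwise $\eta'\lesssim(b/n')^\sigma$. Majorizing $1_J$ by a Fejér kernel bounds the sum by $C(n'/N)\sum_{|q|\le1/n'}|\hat U^+(q)|$. The term $q=0$ contributes $O(\kappa)$, and by (6) the others contribute $O(L)$.

### C. Density–density correlation function.

Define
$$\Lambda=\max_{x,y}|G_{xy}-m\delta_{xy}|,\qquad Z^\pm=\eta\max_{x,J}\big|((T^\pm-\Theta^\pm)1_J)_x\big| .$$

**Proposition 1.** *Let $(s,z)$ be admissible. With probability at least $1-e^{-L^4}$,*
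$$|G_{xy}|\le2\eta^{-1}e^{-|x-y|/(L^{10}n)},\qquad\Lambda+Z^-\le L^C\varepsilon.\tag8$$
*If $s\le s_*$ and $\kappa\lesssim\lambda^{1/8}$, then also $Z^+\le L^C\kappa\varepsilon$.*

*Proof.* We treat together the characteristics with parameters $\theta m$, $\frac12\le\theta\le1$. They share the lower bounds on $\eta$ and $g_s$ stated above. Stop the flow when $\Lambda$ or $Z^-$ first exceeds $\lambda^{-1/4}$ on one of them. Until then $\rho_{xx}\lesssim1$.

Each probabilistic estimate below is made for $\theta$ and the final time on a grid of mesh $N^{-100}$, and is extended by continuity. Outside a negligible event, a martingale is at most $L^3$ times the square root of a deterministic bound on its quadratic variation. In the inequalities for $\Lambda$ and $Z^\pm$, these letters denote suprema over earlier times.

*Step 1: decay.* Only $s<s_N$ needs proof. Split $[0,s]$ at times $s_j$ where $n$ doubles, and write $H_s=\sum_jV_j$ for the corresponding increments. Put
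$$y_j=L^8\eta_{s_j},\qquad P_j=|H_{s_j}-\operatorname{Re}z_s-iy_j|^{-1}.$$
By Harnack's inequality and the characteristics with smaller $\theta$, the diagonal of $\operatorname{Im}(H_{s_j}-\operatorname{Re}z_s-iy)^{-1}$ is bounded for $y\ge y_j$. Summing over dyadic $y$ gives $(P_j)_{xx}\lesssim L$.

A Gaussian series $\sum_a\zeta_aB_a$ has norm above $r$ with probability at most $2Ne^{-r^2/2v}$, where $v=\max(\|\sum B_aB_a^*\|,\|\sum B_a^*B_a\|)$ [15]. Apply this to $P_j^{1/2}(H_s-H_{s_j})P_j^{1/2}$, conditionally on $H_{s_j}$. Here
$$v\lesssim y_j^{-1}(1-\tau_{s_j})\max_x(P_j)_{xx}\lesssim L^{-7},$$
so the norm is $O(1/L)$.

A Neumann series now gives $\operatorname{Im}(H_s-\operatorname{Re}z_s-iy)^{-1}\le2P_j$ for all $y\ge y_j$. Sum over dyadic $y\le N$, using $\|H_s\|\le N/2$. This yields the operator inequality
$$|G|\lesssim L(y_j/\eta)P_j .$$

Let $\phi$ be a $1$-Lipschitz function, $\vartheta=1/(L^{10}n)$, and $W_j=e^{\vartheta\phi}V_je^{-\vartheta\phi}-V_j$. The same Gaussian bound gives $\|P_j^{1/2}W_jP_j^{1/2}\|\lesssim\vartheta n_{s_j}/L$. Since $\sigma\le1$, we have $g_{s_j}\lesssim g_s$. Therefore
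$$\sum_j\big\||G|^{1/2}W_j|G|^{1/2}\big\|\lesssim L^9\vartheta n=1/L.$$
So $\|e^{\vartheta\phi}Ge^{-\vartheta\phi}\|\le2/\eta$, which is the decay bound. From now on, sums over sites may be restricted to distance $L^Cn$, with a negligible error.

*Step 2: $\Lambda$ and $Z^-$.* Let $d_x=G_{xx}-m$ and $\mathcal E=T-\Theta$. Then $\Delta=kd+k\circ G$. The columns of $k$ are indicators of intervals, so for every vector $v$,
$$\|\mathcal E^\pm kv\|_\infty\le L^Cn\,Z^\pm\|v\|_\infty/\eta .\tag9$$
By (1) and (4), each entry of $G$ has quadratic variation $O(d\ell/g_s)$. The drift of $d$ is
$$\Theta^-kd+\mathcal E^-kd+O(L/\eta^2).$$
Duhamel's formula and (5) give $\|d\|_\infty\le L^C(\varepsilon+\Lambda Z^-)\le2L^C\varepsilon$. An off-diagonal entry has drift $O(\|\Delta\|/\eta)\,ds=O(\|d\|_\infty+L/g_s)\,d\ell$. Hence $\Lambda\le L^C\varepsilon$.

By (3),
$$d(T\chi)=TkT\chi\,ds+dR\,\chi .$$
For $|\chi|\le1$, the rows and columns of $Y$ have norm $O(\eta^{-3/2})$. So each component of $\eta\,dR\,\chi$ has drift $O(\Lambda+L/g_s)d\ell$ and quadratic variation $O(d\ell/g_s)$. Moreover $\mathcal E_0=0$ and
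$$d\mathcal E=(\Theta k\mathcal E+\mathcal Ek\Theta+\mathcal Ek\mathcal E)ds+dR.\tag{10}$$
Apply Duhamel's formula with $U^-$ on both sides. By (5) and (9), $Z^-\le L^C(\varepsilon+(Z^-)^2)$. The stopping time is therefore not reached, and (8) follows.

*Step 3: $Z^+$.* For a matrix $M$ put $M^0=M-\operatorname{diag}(M1)$, so that $(M^0\chi)_x=(M(\chi-\chi_x))_x$. By (4), the vector $h=\mathcal E^+1$ is $O(\Lambda/\eta)$. By (10), the matrix $\mathcal F=(\mathcal E^+)^0$ satisfies
$$\mathcal F_s=\int_0^sU^+\big[(\Theta kh+hk\Theta+\mathcal Ek\mathcal E)ds'+dR\big]^0\,U^+ ,$$
where $h$ acts as a diagonal matrix.

Apply this to $1_J$, and put $\chi=U^+1_J$. The gradient of $\chi$ is a difference of two translates of the kernel $U^+$. By (7), within distance $L^Cn'$ of $x$, the function $\chi-\chi_x$ is thus a combination of interval indicators of total mass at most $L^{C'}\kappa$. We may use (9) and the bounds on $dR$ for each of these indicators. The left factor $U^+$ costs $\eta'/\eta$. The result is
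$$Z^+\le L^C\kappa\big(\varepsilon+(Z^+)^2\big).$$
Stopping when $Z^+$ reaches $\lambda^{-1/4}$ finishes the proof. ∎

## IV. Fluctuations of the local density of states.

The error $\varepsilon$ may be far larger than the fluctuations $1/g$ that we want to resolve. We therefore center the resolvent exactly. Choose the path so that
$$z_{s_*}=E+Nu\,\mathbb EG_{00},\qquad\dot z_s=-n\,\mathbb EG_{00}\quad(s\le s_*).\tag{11}$$
By Proposition 1, the right side of the first equation maps the disc $|z-z^0_{s_*}|\le\frac12\operatorname{Im}z^0_{s_*}$ into itself, so it has a fixed point. Solve the second equation backwards from this point. Grönwall's inequality gives $|z_s-z_s^0|\le L^C\varepsilon(1-\tau_s)$.

Consequently Proposition 1 holds along this path with $\kappa\lesssim1$. We may replace $m$ by $m_0$, since this changes $\Theta^\pm$ by at most $L^C\varepsilon/\eta$ in $\ell^1$. Applying the proposition to the columns of $k$, we also get
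$$(T^\pm kT^\pm)_{xy}=\dot\Theta^\pm_{xy}+O_\prec(\varepsilon/\eta^2).\tag{12}$$

From now on put
$$d_x=G_{xx}-\mathbb EG_{xx},\quad r=\mathbb E\rho_{00},\quad f_x=\rho_{xx}-\frac{\mathbb E\rho_{00}^2}{r},\quad\mathcal M=\sum_x(\rho_{xx}-r)^2,\quad\Psi=\frac1{\sqrt N}+\frac1g .$$
Both $d$ and $f$ are $O_\prec(\varepsilon)$, and both vanish at $s=0$.

**Proposition 2.** *At time $s_*$,*
$$\max_J\Big|\sum_{x\in J}d_x\Big|\prec N\Psi,\qquad\mathcal M-\mathbb E\mathcal M\prec\varepsilon N\Psi,\qquad\operatorname{Tr}\rho f\rho f\prec\varepsilon N^2\Psi^2,$$
$$\sum_{x,y}\rho_{xy}^4=Nr^4+\frac34\sum_q\big(\hat\Theta^+(q)^2-1\big)+O_\prec(\varepsilon N^2\Psi^2).\tag{13}$$

*Proof.* Put $D=1/g_s+n^{-1/2}$. Since $g_s\asymp b^\sigma n^{1-\sigma}$ and $g_{s_*}\asymp g$,
$$\sqrt{n'}D'\lesssim\sqrt nD\lesssim\sqrt N\Psi,\qquad D/\eta\lesssim N\Psi^2 .$$
We estimate time integrals by Minkowski's inequality and martingales by Burkholder's. The exceptional events of Proposition 1 are negligible in $L^p$.

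For a vector $v$ let $[v]_s=n^{-1}\max_{|J|\le n}|\sum_{x\in J}v_x|$. Each drift field $\phi_x$ below, taken at time $s'$, is stationary in $x$. Up to a negligible error, it is a function of the entries of $H_{s'}$ within distance $L^Cn'$ of $x$. This follows from (8), on comparing $G$ with the resolvent of the restriction of $H_{s'}$ to that neighborhood.

Cut $J$ into pieces of length at most $n'$, and sort them into $L^C$ families, each with independent terms. The Marcinkiewicz–Zygmund inequality gives
$$[\phi]_{s'}\prec\beta\quad\Longrightarrow\quad[\phi-\mathbb E\phi]_s\prec(n'/n)^{1/2}\beta .\tag{14}$$

*Step 1: the vector $d$.* Its drift is $\Theta^-kd+\phi-\mathbb E\phi$, where $\phi=\mathcal E^-kd+\operatorname{diag}(G(k\circ G)G)$. We have $\|kd\|_\infty\le n[d]$ and $\|\mathcal E^-1_J\|_{\ell^1}\le L^Cn\varepsilon/\eta$ for $|J|\le n$. Hence
$$[\phi]\,ds\le L^C(\varepsilon[d]+1/g_s)\,d\ell.$$
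The martingale part of $\chi\cdot d$ has quadratic variation $O(\|\chi\|_2^2\eta^{-3})ds$.

Let $B=\sup_s\|[d]_s\|_{L^p}/D$. Duhamel's formula and (14) give $B\le L^C(1+\varepsilon B)$. Thus $[d]\prec D$, which is the first assertion. It also gives
$$\|\Delta\|\,ds/\eta\prec D\,d\ell .$$

*Step 2: the sum $\mathcal M$.* Its martingale part has quadratic variation $O_\prec(\varepsilon^2N\eta^{-3})ds$, and so is $O_\prec(\varepsilon N\Psi)$. Its drift at site $x$ is
$$2(\rho_{xx}-r)\big(\operatorname{Im}(G\Delta G)_{xx}-\dot r\big)+\operatorname{Re}(T^+kT^+-T^-kT^-)_{xx}.$$
By (12), this times $ds$ is a deterministic quantity plus $O_\prec(\varepsilon D)d\ell$. Now apply (14).

*Step 3: the vectors $w^\pm=T^\pm f$.* Write $df=\sum_ef_e\,dB_e+\dot f\,ds$, with $f_e=-\operatorname{diag}\operatorname{Im}(GeG)$. Then
$$\sum_ef_e(x)^2\lesssim\eta^{-2},\qquad\|\dot f\|_\infty ds\prec D\,d\ell.$$
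We claim that
$$[w^\pm]\prec N\Psi^2.\tag{15}$$
For $|J|\le n$ we have $\sum_Jw=\operatorname{Tr}fY$ with $Y=G1_JG^\pm$. This matrix has trace norm $O(n/\eta)$. By (3), the drift of $\sum_Jw$ is $\sum_J\Theta kw$ plus the following terms, bounded up to a factor $L^C$.

| Origin of the term | Bound |
|---|---|
| $\mathcal Ekw$ | $\varepsilon n^2[w]/\eta$ |
| $k\circ Y^T$ | $n\eta^{-3}$ |
| $\Delta$ | $n\Vert\Delta\Vert\eta^{-2}$ |
| $\dot f$ | $n\Vert\dot f\Vert_\infty/\eta$ |
| covariation of $f$ and $Y$ | $n\eta^{-3}$ |

For the last line, Cauchy–Schwarz in $e$ bounds the contribution of each site by $C\eta^{-1}\eta^{-1/2}\eta^{-3/2}$, and only $L^Cn$ sites contribute.

The source $\phi$ therefore satisfies $[\phi]\,ds\le(L^C\varepsilon[w]+O_\prec(D/\eta))\,d\ell$. The martingale part of $\chi\cdot w$ has quadratic variation $O(\|\chi\|_2^2\eta^{-5})ds$. For $w^-$, Duhamel's formula and (5) give (15) at once, after absorbing $\varepsilon[w]$ as in Step 1.

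For $w^+$, the choice of $f$ gives $\mathbb Ew_x^+=\mathbb E(\rho_{00}f_0)/\eta=0$. We may thus center the source and use (14). The propagator costs $\eta'/\eta$, and the argument of Step 1 gives $\eta[w^+]\prec D$. This proves (15).

*Step 4: $\operatorname{Tr}\rho f\rho f$.* By (4), it suffices to bound $f\cdot T^\pm f$. The main drift is $w\cdot kw$. It is at most $\|w\|_{\ell^1}\,n[w]$, with $\|w\|_{\ell^1}\le L^CN\varepsilon/\eta$. By (15) it contributes $O_\prec(\varepsilon N^2\Psi^2)$.

The last four kinds of terms in the table occur again, now with $Y=GfG^\pm$. Their bounds hold with $\varepsilon N$ in place of $n$, so they contribute $O_\prec(\varepsilon ND/\eta)d\ell$. The martingale has quadratic variation $O_\prec(\varepsilon^2N\eta^{-5})ds$. Since $g_s\le N\eta$, it too is $O_\prec(\varepsilon N^2\Psi^2)$.

It remains to bound $\sum_ef_e\cdot Tf_e$. The sum $\sum_ef_e(x)f_e(y)$ is a combination of *exchange terms*
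$$X_{xy}=\sum_{a,a'}k_{aa'}G_{xa}G_{xa'}G_{ya}G_{ya'},$$
in which some factors may be conjugated. By (4) and the trace norm bound for $k\circ{}$, each of them satisfies $|X_{xy}|\lesssim\eta^{-2}$ and $\sum_y|X_{xy}|\lesssim L\eta^{-3}$. Separating $x=y$ from $x\ne y$, we find
$$\sum_{x,y}|G_{xy}|^2|X_{xy}|\,ds\prec\frac N{g_s}\Big(1+\frac{\varepsilon^2}\eta\Big)d\ell\lesssim\varepsilon N^2\Psi^2d\ell .\tag{16}$$

*Step 5: the fourth powers.* We have $\sum_y|\rho_{xy}|^3\le L^C(1+\varepsilon/\eta)$, which also bounds $\|\rho^{\circ3}\|$. So the term $G\Delta G$ contributes $O_\prec(ND(1+\varepsilon/\eta))d\ell$ to $d\sum\rho_{xy}^4$. The martingale has quadratic variation $O_\prec((1+\varepsilon/\eta)^2N\eta^{-3})ds$. Both give errors $O_\prec(\varepsilon N^2\Psi^2)$.

Apart from exchange terms, which are covered by (16), the Itô term is
$$3\sum_{x,y}\rho_{xy}^2\operatorname{Re}(T^+kT^+-T^-kT^-)_{xy}.$$
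Use (12) and $|\dot\Theta^-_{xy}|\lesssim L^2$. Each row of $\dot\Theta^+$ is a combination of interval indicators of total mass $O(\eta^{-2})$. By (4) and Proposition 1, the Itô term therefore equals
$$\frac32\sum_{x,y}\Theta^+_{xy}\dot\Theta^+_{xy}+O_\prec\big(N(\varepsilon+\eta)\eta^{-3}\big).$$
Integration gives (13). ∎

## V. The law of a single eigenfunction.

All resolvents are now taken at time $s_*$. Thus $\eta=Nur\asymp g/N$, and $\eta\lesssim N^{-\sigma/2}$. Call $H_{s_*}$ *good* if the bounds of Proposition 2 hold with a fixed factor $L^C$, and those of Proposition 1 hold at $z_{s_*}$ and on a fine grid of admissible $z$. We condition on a good $H_{s_*}$, and $\prec$ now means inequality up to $L^C$.

Let $\xi$ be a centered real Gaussian vector with covariance
$$\mathcal C=\rho/(Nr)=u|G|^2.$$
Let $\varphi_i$ be the eigenvectors of $H_{s_*}$, and let $v_i\lesssim1/g$ be the corresponding eigenvalues of $\mathcal C$. Put
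$$\chi_j(x)=e^{2\pi ijx/N},\qquad\theta_j=\hat\Theta^+(2\pi j/N)/(Nr^2).$$
The function $\chi_j$ is a combination of interval indicators of total mass $O(1+|j|)$. Hence
$$\operatorname{Tr}\chi_j\mathcal C-\delta_{j0}\prec(1+|j|)\Psi,\qquad(\mathcal C\chi_j\mathcal C)_{xx}-\frac{\theta_j\chi_j(x)}{2N}\prec\frac{(1+|j|)\varepsilon}{Ng}.\tag{17}$$
In particular $\operatorname{Tr}\mathcal C^2\asymp1/g$. For $q\ne0$ we have $\hat\Theta^+(q)=1/(1-\hat S(q))$. A Riemann sum then shows that $g\theta_j\to1/\omega_j$ for each fixed $j\ge1$.

**Proposition 3.** *Under $\langle\cdot\rangle$, the probability that $H_{s_*}$ is not good decays faster than any power of $N$. Given a good $H_{s_*}$, the law of $\psi$ is invariant under sign changes of the coordinates $c_i=\varphi_i\cdot\psi$. For every measurable set $\mathcal A$ it satisfies*
$$\mathbb P(\psi\in\mathcal A)\le e^{L^C}\,\mathbb P(\xi/|\xi|\in\mathcal A)^{1/2}+e^{-L^2}.\tag{18}$$

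*Proof.* The average $\langle\cdot\rangle$ weights $H_{s_*}$ by the ratio of the conditional to the unconditional eigenvalue density at $E$. The conditional density is at most $N^C$, because the scalar part of $W$ is Gaussian and independent of its traceless part.

For the unconditional density, apply Proposition 1 to $H$ at heights $\lambda/N$ and $C\lambda/N$. It shows that, with high probability, $H$ has an eigenvalue within $C\lambda/N$ of $E$. The scalar part of $H$ is Gaussian, independent of the traceless part, with standard deviation of order $(bN)^{-1/2}\gg\lambda/N$. Hence the unconditional density is at least $1$. This proves the first assertion.

Put $K=H_{s_*}-E$, and apply the Kac–Rice formula to $(E',\psi)\mapsto(H-E')\psi$. The vector $W\psi$ has covariance $1+\psi\psi^T$ and is independent of the compression of $W$ to $\psi^\perp$. The density of $\psi$ on the sphere is therefore proportional to
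$$F(\psi)\exp\Big(-\frac{|K\psi|^2}{2u}+\frac{(\psi\cdot K\psi)^2}{4u}\Big)\ \propto\ F(\psi)\int_{\mathbb R}p_a(\psi)\,da,$$
where
$$F(\psi)=\mathbb E_W|\psi\cdot\operatorname{adj}(H-E)\psi|,\qquad p_a(\psi)=e^{-(a^2+|(K-a)\psi|^2)/2u}.$$
Sign invariance follows from the orthogonal invariance of $W$. Also $F\le\bar F:=\mathbb E_W\|\operatorname{adj}(H-E)\|$.

For $w=a+it$ with $t>0$, let $\gamma_w$ be the law of the direction of a Gaussian vector with covariance $u|K-w|^{-2}$. Its density with respect to the uniform law is $|\det(K-w)|\,|(K-w)\psi|^{-N}$. Up to a constant depending only on $N$ and $u$,
$$p_a(\psi)\,d\psi=e^{\Phi(w)}\,(ye^{1-y})^{N/2}\,\gamma_w(d\psi),\tag{19}$$
where
$$\Phi(w)=-\frac{\operatorname{Re}w^2}{2u}-\log|\det(K-w)|,\qquad y=\frac{|(K-w)\psi|^2}{Nu}.$$
Note that $ye^{1-y}\le1$. Let $w_*=a_*+i\eta=z_{s_*}-E$, so that $\gamma_{w_*}$ is the law of $\xi/|\xi|$.

*The total mass.* Write $\xi=\sum_i\sqrt{v_i}\zeta_i\varphi_i$ with standard Gaussians $\zeta_i$. At $w_*$,
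$$(y-1)|\xi|^2=\sum_i(N^{-1}-v_i)\zeta_i^2 .$$
By (17), this form has variance of order $1/g$, mean $o(g^{-1/2})$, and coefficients $O(1/g)$. By the central limit theorem, each sign has probability at least $1/3$. Gaussian isoperimetry, applied to the $N^{-3}$-neighborhood of the set where the form is positive, then gives $\gamma_{w_*}(|y-1|\le2/N)\ge N^{-C}$.

A quadratic polynomial $P$ in Gaussian variables satisfies $\mathbb P(|P|\le\beta\|P\|_2)\le C\beta^{1/2}$ [16]. Apply this to $\xi\cdot\operatorname{adj}(H-E)\xi$ for each $W$, using $v_i\ge N^{-C}$. Since $p_a$ is Gaussian in $a$, we also have $\int p_a\,da\ge\sqrt u\,p_{a_*}$. The total mass is thus at least
$$N^{-C}\bar Fe^{\Phi(w_*)}.\tag{20}$$

*Values of $a$ far from $a_*$.* Let $h(w)=w-u\operatorname{Tr}(K-w)^{-1}$, so that $\partial_a\Phi=-\operatorname{Re}h/u$. By (11) and Proposition 2,
$$h(w_*)\prec\eta\Psi\lesssim\sqrt u.$$
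The bound on $Z^-$ gives $h'(w_*)=1+o(1)$. Moreover $|h''|\lesssim1/\eta$ within distance $\eta/2$ of $w_*$. Take $d_*=L^{C_1}\sqrt u\ll\eta$, with $C_1$ large. Then
$$\Phi(w_*\pm d_*)\le\Phi(w_*)-d_*^2/4u,\qquad\Phi(w_*+x)\le\Phi(w_*)+L^C\quad(|x|\le d_*).$$

The function $\Phi_0(a)=\inf_{t>0}\Phi(a+it)$ is concave. Indeed, the infimum is taken at
$$t(a)=\inf\{t\ge0:u\operatorname{Tr}|K-a-it|^{-2}\le1\},$$
and $a\mapsto h(a+it(a))$ is real and increasing by a theorem of Biane [17].

By (19), the mass of $p_a$ is at most $e^{\Phi_0(a)}$. Our lower bound on the mass of $p_{a_*}$ therefore gives $\Phi_0(a_*)\ge\Phi(w_*)-CL$. Concavity and (20) now show that $|a-a_*|>d_*$ carries at most a fraction $e^{-L^2}$ of the total mass.

*Values of $a$ near $a_*$.* For $|a-a_*|\le d_*$, the Gaussian variances at $a+i\eta$ and at $w_*$ have ratios $1+\beta_i$. Here $\max|\beta_i|=o(1)$ and $\sum\beta_i^2\lesssim d_*^2\operatorname{Tr}|G|^2\le L^C$. The relative density of the two Gaussian laws thus has second moment at most $e^{L^C}$. Cauchy–Schwarz, (19) and (20) give (18). ∎

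The *influence* of the index $i$ on a multilinear form in independent variables is the total variance of the monomials that contain $i$.

**Corollary.** *Given a good $H_{s_*}$, each of the following holds outside a probability that decays faster than any power of $N$.*

*(i) Let $X$ be a homogeneous polynomial of even degree at most $16$, and let $c$ be a constant. Then*
$$X(\psi)-c\prec\|X(\xi)-c\|_2+|c|g^{-1/2}.$$

*(ii) Let $X_1,\dots,X_l$, with $l\le4$, be homogeneous multilinear forms of degree $2$ or $4$ in the $c_i$. Suppose that at $\xi$ they have bounded variance and influences at most $\iota$. Given all $|c_i|$, their influences at $\psi$ are $O_\prec(\iota)$. The conditional mean of $\prod X_k(\psi)$ is*
$$\mathbb E\prod X_k(\xi)+O_\prec(\iota^{1/2}+g^{-1/2}).$$

*Proof.* By hypercontractivity, a Gaussian polynomial of degree at most $16$ exceeds $t$ times its $L^2$ norm with probability at most $Ce^{-ct^{1/8}}$. Apply this to $X-c$ and to $|\xi|^2-1$, with $t$ a large power of $L$. Then (18) gives (i).

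For (ii), let $X$ be the average of $\prod X_k$ over the signs. It is even in each $\zeta_i$. Setting $\zeta_i=0$ therefore changes it by $O(\mathrm{Inf}_i)$ in $L^2$, where $\mathrm{Inf}_i$ is the sum of the influences of $i$ on the $X_k$. The Efron–Stein inequality gives
$$\operatorname{Var}X(\xi)\lesssim\sum_i\mathrm{Inf}_i^2\lesssim\iota.$$
Apply (i) to $X$, and also to each conditional influence. ∎

We use (ii) together with de Jong's theorem [18]. It states that homogeneous multilinear forms of fixed degree in independent signs converge to $\mathcal N(0,1)$ if their second and fourth moments tend to $1$ and $3$ and their largest influence tends to $0$.

## VI. Analysis of the inverse participation ratio in the different regimes.

All bounds on functions of $\psi$ below hold outside events of superpolynomially small probability. These events do not affect moments, since $I\le1$.

### A. Long-wavelength modes and the general bound.

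Let $0<|j|\le\lambda^{1/50}$, and put $A^j_{ik}=\varphi_i\cdot\chi_j\varphi_k$. Split
$$u_j=\sum_iA^j_{ii}c_i^2+o_j,$$
where $o_j$ is multilinear.

To bound the diagonal part, put $R=\lambda^{1/8}$ and $\tilde\eta=\eta/R$. Cover the energies within $R\eta$ of $\operatorname{Re}z_{s_*}$ by intervals of length $\tilde\eta$. Let $\tilde\rho$ be the imaginary part of the resolvent at height $\tilde\eta$ above one of them. By Proposition 1 and (6), the eigenvalues in that interval satisfy
$$\sum_i|A^j_{ii}|^2\lesssim\tilde\eta^2\operatorname{Tr}\tilde\rho\chi_j\tilde\rho\bar\chi_j\prec N\tilde\eta^2\Big(\frac1\eta+\frac{|j|R\varepsilon}{\tilde\eta}\Big)\lesssim\frac g{R^2}.$$
The maxima of $v_i^2$ over these intervals add up to $O(R/g^2)$. The remaining eigenvalues have $v_i\lesssim1/(gR^2)$. Therefore
$$\sum_iv_i^2|A^j_{ii}|^2\prec1/(gR).$$
By (17) and part (i) of the Corollary,
$$u_j-o_j\prec(gR)^{-1/2},\qquad o_j\prec g^{-1/2}.\tag{21}$$

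At $\xi$, (17) gives
$$g\,\mathbb E\,o_j\bar o_k=g\theta_j\delta_{jk}+O_\prec(1/R).$$
As a quadratic form in $\zeta$, $\sqrt g\,o_j$ has bounded Hilbert–Schmidt norm and operator norm $O(g^{-1/2})$. So its influences are $O(1/g)$, and the joint cumulants of orders three and four are $O(g^{-1/2})$.

By part (ii), the mixed moments of the $\sqrt g\,o_j(\psi)$, $j\ge1$, and their conjugates, up to order four, agree with those of independent complex Gaussians of variance $g\theta_j$. The error is $O_\prec(1/R)$. De Jong's theorem, applied to real linear combinations, proves the last assertion of (a).

We turn to the IPR. For $0\le Q\le\lambda^{1/50}$ define the homogeneous quartic polynomial
$$X=N\sum_x\psi_x^4-3\sum_{|j|\le Q}|u_j|^2-c_Nu_0^2,\qquad c_N=\frac{3\,\mathbb E\mathcal M}{Nr^2}\prec\varepsilon^2 ,$$
where $u_0=|\psi|^2$. Expand $X(\xi)$ in Wick polynomials.

*The constant term.* We have
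$$3N\sum_x\mathcal C_{xx}^2-3(\operatorname{Tr}\mathcal C)^2=\frac{3\mathcal M}{Nr^2}-3(\operatorname{Tr}\mathcal C-1)^2.$$
By Proposition 2 and (17), the constant term is $-3\sum_{|j|\le Q}\theta_j+O_\prec(\varepsilon^{1/2}\Psi)$.

*The quadratic term.* Its matrix is
$$6N\operatorname{diag}\mathcal C-\sum_{|j|\le Q}\big(6\chi_j\operatorname{Tr}\bar\chi_j\mathcal C+12\chi_j\mathcal C\bar\chi_j\big)-c_N(2\operatorname{Tr}\mathcal C+4\mathcal C).$$
This equals $6f/r$, up to an error $O_\prec((1+Q)^2\Psi)$ in operator norm. By Proposition 2, the term has $L^2$ norm $O_\prec(\varepsilon^{1/2}\Psi)$.

*The quartic term.* Put $P=N\sum_x{:}\xi_x^4{:}$ and $P_j={:}|u_j(\xi)|^2{:}$. The contribution of $c_NP_0$ is $O_\prec(\varepsilon^2/g)$.

Altogether,
$$\Big\|X(\xi)+3\sum_{|j|\le Q}\theta_j-\Big(P-3\sum_{|j|\le Q}P_j\Big)\Big\|_2\prec\varepsilon^{1/2}\Psi .\tag{22}$$

From (6) and $|\hat S(q)|\lesssim1/|bq|$ we get $\sum_q|\hat\Theta^+(q)^2-1|\lesssim\eta^{-2}+LN/b$. By (13),
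$$\mathbb EP^2=24N^2\sum_{x,y}\mathcal C_{xy}^4=\frac{24}N+O(g^{-2})+O_\prec(\varepsilon\Psi^2).\tag{23}$$
Take $Q=0$ and apply part (i) of the Corollary. This gives $NI-3-c_N\prec\Psi$, which completes the proof of (a).

### B. Non-Gaussian regime: $g^2\le N/\lambda^2$.

Here $\sigma>1/2$ and $\Psi\asymp1/g$. Take $Q=\lambda^{1/50}$. Wick's theorem, (13) and (17) give the following identities, each up to an error $O_\prec(Q\varepsilon/g^2)$:
$$\mathbb EP^2=18\sum_{j\in\mathbb Z_N}\theta_j^2,\qquad\mathbb EPP_j=24N\sum_x|(\mathcal C\chi_j\mathcal C)_{xx}|^2=6\theta_j^2,$$
$$\mathbb EP_jP_k=\theta_j^2(\delta_{jk}+\delta_{j,-k}).$$
In the last identity we used that a trace with four factors $\mathcal C$ is $O(g^{-3})$. The modes with $|j|\le Q$ cancel, and (6) gives
$$\mathbb E\Big(P-3\sum_{|j|\le Q}P_j\Big)^2=18\sum_{|j|>Q}\theta_j^2+O_\prec\Big(\frac{Q^3\varepsilon}{g^2}\Big)\prec\frac{Q^{1-2\sigma}+Q^3\varepsilon}{g^2}.$$

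Combine this with (22), part (i) of the Corollary, and (21). We obtain
$$NI=\bar c_N+6\sum_{1\le j\le Q}\big(|o_j|^2-\theta_j\big)+o(1/g),$$
with a deterministic $\bar c_N=3+o(1)$.

By the moment estimates of Sec. VI A, the sum restricted to $j>j_0$ has second moment
$$\sum_{j_0<j\le Q}\theta_j^2+O_\prec\big(Q^2/(Rg^2)\big)$$
for every $j_0\ge0$. The full sum has mean $o(1/g)$. We also have $g\theta_j\to1/\omega_j$, and $g\theta_j\lesssim j^{-\sigma}$ for $j\le Q$.

Taking $j_0=0$ gives the variance in (b). For large fixed $j_0$, the tail multiplied by $g$ is small in $L^2$, and the first $j_0$ terms converge by (a). This gives the limit law in (b).

### C. GOE regime: $g^2\ge N\lambda^2$.

Take $Q=0$. By (23), $N\,\mathbb EP^2\to24$. From (4) and Proposition 1,
$$\|\mathcal C\|\lesssim\frac1g,\qquad\|\mathcal C^{\circ2}\|\lesssim\frac1{Ng},\qquad\|\mathcal C^{\circ3}\|\prec\frac{1+\varepsilon/\eta}{N^3}.$$

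The kernel of $P$ is $N\sum_x(\mathcal C^{1/2}e_x)^{\otimes4}$. View it as an operator from $l$ tensor factors to the other $4-l$. For $l=1,2,3$, its squared norm is at most
$$N^2\|\mathcal C^{\circ l}\|\,\|\mathcal C^{\circ(4-l)}\|\prec\varepsilon/N.$$
The fourth cumulant of $P$ is bounded by a constant times the sum of the squared norms of the contractions of its kernel [19]. It is therefore $O_\prec(\varepsilon/N^2)$.

Let $P'$ be the part of $P$ that is multilinear in the $\zeta_i$. The case $l=1$ shows that $\sqrt NP'$ has influences $O_\prec(\varepsilon)$. The terms with a repeated index satisfy
$$\mathbb E(P-P')^2\lesssim N^2\|\mathcal C^{\circ2}\|\sum_iv_i^2\|\varphi_i\|_\infty^2\lesssim\frac\lambda{g^2}+\frac\eta N .$$
Here Proposition 1, at height $\lambda/N$, gives $\|\varphi_i\|_\infty^2\lesssim\lambda/N$ for eigenvalues within $c_0/2$ of $E$. All other eigenvalues have $v_i\lesssim\eta/N$.

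Apply part (i) of the Corollary to $X-P'$, using (22). This gives
$$NI=3+c_N+P'(\psi)+o(N^{-1/2}).$$
By part (ii) and de Jong's theorem, $\sqrt NP'(\psi)$ converges to $\mathcal N(0,24)$, together with its first two moments. This proves (c) and completes the proof of the Theorem. ∎

## VII. Conclusion.

On a ring, for $1/2<\alpha\le1$ and $(\log N)^A\le b\le N^{1/2}$, the IPR of a bulk eigenvector has two sources of fluctuation. The individual sites give a Gaussian contribution of relative size $N^{-1/2}$, as in the GOE. The long-wavelength modes of the intensity give a non-Gaussian contribution of relative size $1/g$. The second dominates when $g^2\le N(\log N)^{-A}$. For polylogarithmic bandwidth this is the range $\alpha>3/4$ predicted in [1].

We have not determined the limit law when $g^2/N$ lies between $(\log N)^{-A}$ and $(\log N)^A$. Fixed $b$, open boundary conditions and $\alpha>1$ are also outside the scope of the proof.
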